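\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\emin}{e_{\min}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sp}{span}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Analysis of $\beta$-greedy algorithms for analytic kernels and targets:\\
Exponential convergence for $\beta\le 1$ and counterexamples for $\beta>1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
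\maketitle

\begin{abstract}
Greedy interpolation with the Gaussian or an inverse multiquadric kernel is known to converge exponentially if the target lies in the native space. This assumption is very restrictive: for the Gaussian it excludes even the nonzero constants. Without it, uniformly spaced points suffer from the Runge phenomenon.

We show that greedy selection overcomes this obstruction in every dimension. We consider a class of analytic kernels that contains the two examples above, with a fixed shape parameter, on a compact domain with an interior cone condition. For $0\le\beta\le1$, and hence for $P$-, $f\cdot P$- and $f$-greedy, we prove that the smallest uniform error among the first $n$ steps of the $\beta$-greedy algorithm is $O(\exp(-cn^{1/d}))$ for every real-analytic target. For the Gaussian, the geometric rate is at least that of best polynomial approximation with the same number of degrees of freedom. For $f$-greedy we also obtain a Lebesgue-type inequality for all bounded targets on all bounded sets.

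The range of $\beta$ is sharp. For the Gaussian on a cube of dimension $d\ge2$ and for every $\beta>1$, there is an analytic target whose error stays bounded away from zero.

The convergence proofs rest on a new estimate for triangular systems of polynomials in several variables.
\end{abstract}

\section{Introduction}\label{sec:intro}

Interpolation with positive definite kernels is a standard way of approximating functions of several variables on general domains.

We first fix some notation, and give further details in Section~\ref{sec:background}. Let $k$ be a strictly positive definite kernel on $\R^d$ with native space $(\calH,\|\cdot\|)$, let $\Omega\subset\R^d$ be bounded, and write $\|\cdot\|_\infty$ for the supremum norm on $\Omega$. For a finite set $X\subset\Omega$, every function $f:\Omega\to\R$ has a unique interpolant $I_Xf$ in $V(X):=\Sp\{k(\cdot,x):x\in X\}$. On $\calH$ the operator $I_X$ is the orthogonal projection onto $V(X)$, and the worst-case error is given by the \emph{power function}
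\[
P_X(y):=\|k(\cdot,y)-I_Xk(\cdot,y)\|=\sup\{|u(y)|:\ \|u\|\le1,\ u|_X=0\}.
\]

A greedy algorithm builds nested sets $X_n=\{x_1,\dots,x_n\}$ from $X_0=\emptyset$. We write $s_n:=I_{X_n}f$, $r_n:=f-s_n$ and $P_n:=P_{X_n}$. Wenzel, Santin and Haasdonk \cite{WSH} arranged the usual selection criteria into the scale of \emph{$\beta$-greedy algorithms},
\begin{equation}\label{eq:beta}
x_{n+1}\in\argmax_{x\in\Omega\setminus X_n}|r_n(x)|^\beta P_n(x)^{1-\beta},
\end{equation}
which contains
\begin{enumerate}[label=\roman*.,itemsep=0pt]
\item $P$-greedy \cite{DSW} for $\beta=0$,
\item $f\cdot P$-greedy for $\beta=1/2$,
\item $f$-greedy \cite{SW} for $\beta=1$,
\item $f/P$-greedy, which maximizes $|r_n|/P_n$, as the limit case $\beta=\infty$.
\end{enumerate}
As the uniform error is not monotone in $n$, they measure convergence by the smallest error attained so far. We do the same and set
\[
\emin(f,n):=\min_{0\le i\le n}\|f-s_i\|_\infty .
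\]
For the Gaussian and the inverse multiquadrics, their analysis gives $\emin(f,n)\le C\exp(-cn^{1/d})$ for every finite $\beta$, provided that $f\in\calH$.

For these kernels the last condition is a severe one. The native space of the Gaussian consists of entire functions and contains no nonzero polynomial \cite{Minh}. Outside the native space, interpolation at equispaced points can diverge for analytic targets, already on an interval \cite{PD,Platte}. It is therefore natural to ask whether a greedy algorithm finds, on its own, points that avoid this Runge phenomenon, and whether the answer depends on $\beta$. We are not aware of an earlier convergence theorem for these algorithms and kernels that covers all analytic targets.

The available techniques do not seem to reach this question. The estimates of \cite{WSH}, and their refinement in \cite{SWH} by means of the entropy bounds of \cite{LS}, rely on the square summability of the Newton coefficients of $f$, which comes from $f\in\calH$. For Sobolev kernels one can leave the native space \cite{NWW,HRW}, because on quasi-uniform points the upper bounds for the power function match the lower bounds for the smallest eigenvalue of the kernel matrix. For analytic kernels the corresponding bounds differ by at least an exponential factor. Finally, the potential-theoretic arguments of \cite{PD,Platte}, and those for polynomial Leja points \cite{TT}, use the factorization of functions of one variable. The difficulties that arise in several variables are surveyed in \cite{BBCL}.

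The plan of the paper is the following. Section~\ref{sec:background} describes our class of kernels and collects basic facts. In Section~\ref{sec:abstract} we prove an estimate for triangular systems of polynomials, which involves no kernel and no selection rule. Section~\ref{sec:kernel} turns it into Lebesgue-type inequalities. The one for $f$-greedy holds for all bounded targets on all bounded sets (Theorem~\ref{thm:f}). The one for $0\le\beta<1$ holds for analytic targets on compact sets with an interior cone condition (Theorem~\ref{thm:beta}).

Section~\ref{sec:rates} derives the convergence rates (Theorem~\ref{thm:rates}). To give an example, let $k$ be a Gaussian of any fixed width, let $\Omega$ be compact with an interior cone condition, and let $E_N(f)$ be the error of best uniform approximation on $\Omega$ by polynomials of total degree at most $N$. For every $\beta\in[0,1]$ and every $f$ that is real-analytic near $\Omega$ we obtain
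\[
\limsup_{N\to\infty}\ \emin\Bigl(f,\tbinom{N+d}{d}\Bigr)^{1/N}\ \le\ \limsup_{N\to\infty}E_N(f)^{1/N}\ <\ 1 .
\]
Thus the algorithm attains the geometric rate of the best polynomial with equally many coefficients.

Section~\ref{sec:examples} shows that $f$-greedy is the last member of the scale with this property. For the Gaussian on $[-1,1]^d$ with $d\ge2$, every algorithm with $\beta>1$ fails to converge for some analytic target (Theorem~\ref{thm:counter}). Section~\ref{sec:conclusion} lists some open questions.

\section{Background results on analytic kernels}\label{sec:background}

We refer to \cite{Wendland} for the standard theory. The constants $C,c>0$ may change from line to line. They may always depend on $k$ and $d$, and further dependencies are indicated where they occur.

\subsection{Analytic translational invariant kernels}\label{subsec:kernels}

The following assumption is in force throughout the paper.

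\begin{assumption}\label{ass:kernel}
The kernel is $k(x,y)=\int_{\R^d}e^{i\omega\cdot(x-y)}\phi(\omega)\,d\omega$, where $\phi$ is an even probability density that is bounded away from zero on bounded sets. Moreover, there are $a\ge1$, $b_0\in\R$, $b_1>0$ and $\omega_0\ge1$ such that
\[
\phi(\omega)\asymp|\omega|^{b_0}e^{-b_1|\omega|^a}\qquad\text{for }|\omega|\ge\omega_0 .
\]
We set $\theta:=1-1/a$.
\end{assumption}

This covers the Gaussians $\exp(-b|x-y|^2)$ with $a=2$, and the inverse multiquadrics $(1+b|x-y|^2)^{-b'}$ with $a=1$, for all $b,b'>0$. The assumption is invariant under dilations, so we may and do suppose that
\[
\Omega\subset Q:=[-1,1]^d .
\]

Let $\Pi_N$ be the space of real polynomials of total degree at most $N$, and let $D_N:=\binom{N+d}{d}$ be its dimension. We write $|p|_1$ for the sum of the moduli of the monomial coefficients of $p$, so that $|p|\le|p|_1$ on $Q$. By a \emph{measure} we always mean a finite sum $\mu=\sum_ic_i\delta_{y_i}$ with distinct $y_i\in Q$. We set
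\[
|\mu|_1:=\sum_i|c_i|,\qquad \|\mu\|:=\sup_{\|u\|\le1}|\mu(u)|=\Bigl\|\sum_ic_ik(\cdot,y_i)\Bigr\|\le|\mu|_1,
\]
and $q\mu:=\sum_ic_iq(y_i)\delta_{y_i}$. Finally, $d_n$ is the Kolmogorov $n$-width of $\{k(\cdot,x):x\in\Omega\}$ in $\calH$.

The convergence proofs use the kernel only through the next lemma, which is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:kernel}
The following statements hold with constants that do not depend on $\Omega$.
\begin{enumerate}[label=\alph*)]
\item There is $\varrho_0>0$ such that every $u\in\calH$ extends holomorphically to $\{z\in\C^d:|\operatorname{Im}z|<\varrho_0\}$, where it is bounded by $C\|u\|$.
\item For $N\ge1$ and $u\in\calH$ there is $p\in\Pi_N$ with $|p|_1\le C3^N\|u\|$ and $\sup_Q|u-p|\le Ce^{-cN}\|u\|$. Moreover,
\[
d_{D_N}\le\min\{Ce^{-cN},\ C^NN^{-\theta N}\}.
\]
\item For $L\ge2$, $K\ge1$, $q\in\Pi_K$ and every measure $\mu$,
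\[
\|q\mu\|\le L^{CK}\,|q|_1\,\bigl(\|\mu\|+e^{-L^2}|\mu|_1\bigr).
\]
\item For $N\ge1$ and $p\in\Pi_N$ there is $g\in\calH$ with $\|g\|\le C^NN^{\theta N}|p|_1$ and $|g(x)-p(x)|\le e^{-N}N^{-\theta N}|p(x)|$ for all $x\in Q$.
\end{enumerate}
\end{lemma}

\subsection{Greedy interpolation and its stability}\label{subsec:greedy}

For targets in $\calH$, exponential rates were proved for $P$-greedy in \cite{SH} and for all finite $\beta$ in \cite{WSH}. Related bounds for approximate Fekete points can be found in \cite{KST}. The entropy approach does not improve the exponential case \cite[Remark~15]{SWH}. More recent work extends the $\beta$-greedy analysis to generalized interpolation with Sobolev kernels \cite{HSWW} and to multiscale schemes \cite{AIMW}.

For targets outside $\calH$ we measure approximability by the $K$-functional
\[
\calK(f,t):=\inf_{g\in\calH}\bigl(\|f-g\|_\infty+t\|g\|\bigr),\qquad t>0 .
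\]

We use the \emph{Newton basis} $v_1,v_2,\dots$, that is, the Gram--Schmidt orthonormalization of $k(\cdot,x_1),k(\cdot,x_2),\dots$. It satisfies
\[
v_j|_{X_{j-1}}=0,\qquad v_j(x_j)=\nu_j:=P_{j-1}(x_j),\qquad |v_j|\le P_{j-1}\le1 .
\]
For every $f:\Omega\to\R$ we have
\begin{equation}\label{eq:newton}
s_j-s_{j-1}=\xi_jv_j,\qquad \xi_j:=r_{j-1}(x_j)/\nu_j .
\end{equation}

The stability of interpolation on a finite set $X$ is described by
\[
\lambda(X):=\min\{\|\mu\|:\ \mu\text{ supported on }X,\ |\mu|_1=1\}\le 1,\qquad \lambda(\emptyset):=1 .
\]
If $I_Xk(\cdot,y)=\sum_{x\in X}c_xk(\cdot,x)$, we set $\mu_{X,y}:=\delta_y-\sum_{x\in X}c_x\delta_x$. Then $\mu_{X,y}(f)=(f-I_Xf)(y)$ for every $f$, and $\|\mu_{X,y}\|=P_X(y)$.

\begin{lemma}\label{lem:lambda}
Let $X\subset\Omega$ be finite, let $f$ be bounded, and let $g\in\calH$ and $y\in\Omega$.
\begin{enumerate}[label=\alph*)]
\item If $X$ has $n+1$ points, then $\lambda(X)\le d_n$.
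\item We have $\|I_Xf\|\le\|f\|_\infty/\lambda(X)$ and $\|g-I_Xf\|\le\|g\|+\|f-g\|_\infty/\lambda(X)$.
\item We have $|\mu_{X,y}|_1\le1+1/\lambda(X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) Given a subspace $Y\subset\calH$ of dimension $n$, choose $c$ with $\|c\|_1=1$ such that $\sum_xc_xk(\cdot,x)$ is orthogonal to $Y$. The norm of this function is then at most $\max_x\dist(k(\cdot,x),Y)$.

b) If $I_Xf=\sum_xc_xk(\cdot,x)$, then $\|I_Xf\|^2=\sum_xc_xf(x)\le\|f\|_\infty\|I_Xf\|/\lambda(X)$. For the second bound write $g-I_Xf=(g-I_Xg)-I_X(f-g)$.

c) This follows from $\|I_Xk(\cdot,y)\|\le1$.
\end{proof}

\section{Analysis of triangular systems in an abstract setting}\label{sec:abstract}

Greedy selection produces lower triangular matrices with unit diagonal and bounded entries. The inverse of such an $n\times n$ matrix may have norm of order $2^n$, which is far too large in comparison with approximation errors of order $\exp(-cn^{1/d})$. In this section we show that much more can be said if the columns are values of polynomials and we are allowed to multiply them by polynomials of low degree.

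Estimating determinants of triangular matrices is the method of \cite{DPW}, on which \cite{WSH} is based. We apply it to all principal submatrices. We combine it with an idea familiar from the Cayley--Bacharach theorems \cite{EGH}: one linear relation between point evaluations generates many relations in lower degree.

\subsection{A determinant inequality}

We equip $\Pi_N$ with the norm $\|\cdot\|_N$ that has the reproducing kernel $\bigl((1+x\cdot y)/(1+d)\bigr)^N$. The coefficients of $x^\alpha y^\alpha$, $|\alpha|\le N$, in this kernel sum to one and are at least $(1+d)^{-N}$. Hence
\begin{equation}\label{eq:norms}
|p|_1\le\|p\|_N\le(1+d)^{N/2}|p|_1,\qquad p\in\Pi_N .
\end{equation}
For points $x_i\in Q$ indexed by a finite set $S$, let $G_N(S)$ be the corresponding kernel matrix. Its diagonal entries are at most one. Its nonzero eigenvalues are the squares of the nonzero singular values of the evaluation map $\Pi_N\to\R^S$.

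The next lemma is a quantitative version of the principle that a set which imposes many conditions on polynomials of high degree imposes proportionally many in low degree. An algebraic statement of this type over finite fields is \cite[Theorem~4.1]{NW}.

\begin{lemma}\label{lem:det}
For all integers $m,K\ge1$ and all $\Lambda>0$,
\[
\log\det\bigl(I+\Lambda^mG_{mK}(S)\bigr)\le m^{d+1}\log\det\bigl(I+\Lambda G_K(S)\bigr).
\]
\end{lemma}

\begin{proof}
Let $\mathcal S_K$ be the space of symmetric tensors of order $K$ over $\C^{d+1}$. It has dimension $D_K$, and $\mathcal S_{mK}\subset\mathcal S_K^{\otimes m}$. Put
\[
z_i:=\sqrt\Lambda\,\Bigl(\frac{(1,x_i)}{\sqrt{1+d}}\Bigr)^{\otimes K}\in\mathcal S_K,\qquad
R:=\sum_{i\in S}z_iz_i^*,\qquad R_m:=\sum_{i\in S}(z_iz_i^*)^{\otimes m}.
\]
The Gram matrices of $(z_i)$ and $(z_i^{\otimes m})$ are $\Lambda G_K(S)$ and $\Lambda^mG_{mK}(S)$. We therefore have to compare $\tr\log(I+R_m)$ with $\tr\log(I+R)$.

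Tensor products of positive semidefinite operators are positive semidefinite, so $I+R_m\preceq I+R^{\otimes m}\preceq(I+R)^{\otimes m}$. The logarithm is operator monotone, and thus
\[
\log(I+R_m)\preceq\sum_{j=1}^mI^{\otimes(j-1)}\otimes\log(I+R)\otimes I^{\otimes(m-j)} .
\]
Let $\mathcal P$ be the orthogonal projection of $\mathcal S_K^{\otimes m}$ onto $\mathcal S_{mK}$. Its partial trace over all factors but one commutes with the action of the unitary group $U(d+1)$ on $\mathcal S_K$. This action is irreducible, so by Schur's lemma the partial trace equals $(D_{mK}/D_K)I$. Since the range of $R_m$ lies in $\mathcal S_{mK}$, we obtain
\[
\tr\log(I+R_m)=\tr\bigl(\mathcal P\log(I+R_m)\bigr)\le m\,\frac{D_{mK}}{D_K}\,\tr\log(I+R).
\]
It remains to note that $D_{mK}/D_K=\prod_{j=1}^d\frac{mK+j}{K+j}\le m^d$.
\end{proof}

\subsection{Triangular systems with polynomial multipliers}

\begin{theorem}\label{thm:abstract}
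Let $m,K\ge1$ be integers, let $N:=mK$, and let $x_1,\dots,x_n\in Q$. Let $M\in\R^{n\times n}$ be lower triangular with unit diagonal, and let $Z\ge2$ satisfy $n\max_{i,j}|M_{ij}|\le Z$. Assume that there are $w_i\in\R$ and $p_j\in\Pi_N$ with
\[
|w_i|\,|p_j|_1\le e^N,\qquad |M_{ij}-w_ip_j(x_i)|\le\frac1{2Z^2}\qquad(1\le i,j\le n).
\]
Then for every $c\in\R^n$ there are an index $j$ and $q\in\Pi_K$ with $|q|_1=1$ such that
\[
\Bigl|\sum_{i=1}^nc_iq(x_i)M_{ij}\Bigr|\ge e^{-T_0}\max_i|c_i|,\qquad T_0:=C_d\,(K+m^d\log Z)\log(2n),
\]
where $C_d$ depends only on $d$.
\end{theorem}

\begin{proof}
Note that $n\le Z$. We set
\[
\Lambda:=Z^{10}\bigl(e^2(1+d)\bigr)^{2K},\qquad \tau:=(\Lambda m^d)^{-1/2},\qquad \Delta:=\log(2Z^2/\tau)+33\,m^d\log Z .
\]
We choose $C_d$ such that $T_0\ge\Delta\log_2(2n)$.

\emph{Step 1: Polynomials of degree $N$.}
Let $\emptyset\ne S\subset\{1,\dots,n\}$. The principal submatrix $M_S$ has determinant one and norm at most $Z$. Hence at least $|S|/2$ of its singular values are at least $1/Z$. The matrix $(w_ip_j(x_i))_{i,j\in S}$ differs from $M_S$ by at most $1/(2Z)$ in norm, so at least $|S|/2$ of its singular values are at least $1/(2Z)$.

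This matrix is the product of $\operatorname{diag}(w_i)$, the evaluation map $\Pi_N\to\R^S$, and the map $y\mapsto\sum_jy_jp_j$. By \eqref{eq:norms}, the product of the norms of the two outer factors is at most $\sqrt n\,(1+d)^{N/2}e^N$. Therefore at least $|S|/2$ eigenvalues of $G_N(S)$ are at least
\[
\frac1{4Z^2n\,(e^2(1+d))^N}\ge\Lambda^{-m/2}.
\]

\emph{Step 2: Polynomials of degree $K$.}
Step 1 and Lemma~\ref{lem:det} give
\[
\log\det\bigl(I+\Lambda G_K(S)\bigr)\ge\frac{|S|}{4m^d}\log\Lambda .
\]
The eigenvalues of $G_K(S)$ below $\tau^2$ contribute at most $|S|m^{-d}$ to the left-hand side. Since $\log\Lambda\ge8$, this is at most half of the right-hand side. Every other eigenvalue contributes at most $\log(1+\Lambda n)\le2\log\Lambda$. Consequently there is a subspace $Y_S\subset\Pi_K$ with
\begin{equation}\label{eq:YS}
\dim Y_S\ge\frac{|S|}{16m^d},\qquad \Bigl(\sum_{i\in S}q(x_i)^2\Bigr)^{1/2}\ge\tau\|q\|_K\ge\tau|q|_1\quad\text{for }q\in Y_S .
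\end{equation}

\emph{Step 3: Conclusion.}
Let $\max_i|c_i|=1$ and suppose that
\begin{equation}\label{eq:contra}
\Bigl|\sum_{i=1}^nc_iq(x_i)M_{ij}\Bigr|\le e^{-T_0}|q|_1\qquad\text{for all }j\text{ and all }q\in\Pi_K .
\end{equation}
The sets $S_\ell:=\{i:|c_i|\ge e^{-\ell\Delta}\}$, $\ell=0,1,\dots$, are nonempty and increasing. Hence there is $\ell\le\log_2n$ with $|S_{\ell+1}|\le2|S_\ell|$. Write $S:=S_\ell$ and $S':=S_{\ell+1}$.

For $q\in Y_S$ let $y:=(c_iq(x_i))_{i\in S'}$. By \eqref{eq:YS} we have $\|y\|_2\ge e^{-\ell\Delta}\tau|q|_1$. In particular these vectors form a subspace of dimension $h\ge|S'|/(32m^d)$. Removing the indices outside $S'$ from the sum in \eqref{eq:contra} gives, for $j\in S'$,
\[
|(M_{S'}^\top y)_j|\le\bigl(e^{-T_0}+Ze^{-(\ell+1)\Delta}\bigr)|q|_1\le2Ze^{-(\ell+1)\Delta}|q|_1 .
\]
It follows that
\[
\|M_{S'}^\top y\|_2\le2Z^2\tau^{-1}e^{-\Delta}\|y\|_2=Z^{-33m^d}\|y\|_2 .
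\]
So at least $h$ singular values of $M_{S'}$ are at most $Z^{-33m^d}$, and the others are at most $Z$. This yields the contradiction $1=\det M_{S'}\le Z^{|S'|-33m^dh}<1$.
\end{proof}

\section{Analysis of greedy algorithms outside the native space}\label{sec:kernel}

In this section $L$ is a large parameter and
\[
t:=e^{-L}.
\]
Both theorems below are proved in the same way. We show that $\lambda(X_j)>t$ as long as the error is considerably larger than $\calK(f,t)$. By Lemma~\ref{lem:lambda}a), this cannot continue beyond the first $n$ with $d_n\le t$.

\subsection{A stability estimate}

We first transfer Theorem~\ref{thm:abstract} to the native space.

\begin{prop}\label{prop:stab}
There are $C_0,L_0\ge1$, depending only on $k$, with the following property. Let $L\ge L_0$, $1\le\sigma\le L$, and
\[
T=T(\sigma):=C_0\,\sigma^{\frac1{d+1}}L^{\frac d{d+1}}\log^2L .
\]
Let $x_1,\dots,x_n\in Q$ be distinct, with $n\le L^{d+1}$. Let $M$ be lower triangular with unit diagonal and $|M_{ij}|\le e^\sigma$. Assume that $u_j\in\calH$ and $w_i,B>0$ satisfy
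\[
\|u_j\|\le B,\qquad w_iB\le e^L,\qquad |M_{ij}-w_iu_j(x_i)|\le e^{-T}\qquad(1\le i,j\le n).
\]
Let $\mu=\sum_ic_iw_i\delta_{x_i}+\mu'$, where all $u_j$ vanish on the support of the measure $\mu'$, and assume that $B|\mu|_1\le e^{3L}\|c\|_1$. Then
\[
\|c\|_1\le e^TB\,\|\mu\| .
\]
In particular, if all $w_i$ equal one, then $\lambda(\{x_1,\dots,x_n\})\ge e^{-T}/B$.
\end{prop}

\begin{proof}
In this proof the constants $C$ and $C'$ do not depend on $C_0$. Put
\[
J:=\sigma^{\frac1{d+1}}L^{\frac d{d+1}}\in[\sigma,L],\qquad m:=\bigl\lceil(L/\sigma)^{\frac1{d+1}}\bigr\rceil,\qquad Z:=L^{d+1}e^\sigma .
\]
Then $L/m\le J$ and $m^d\log Z\le CJ\log L$.

By Lemma~\ref{lem:kernel}b) there are a constant $C'$ and polynomials $p_j$ of degree at most $C'L$ with $w_i|p_j|_1\le e^{C'L}$ and $w_i|u_j-p_j|\le e^{-3L}$ on $Q$. Let $K:=\lceil C'L/m\rceil\le CJ$. If $C_0$ and $L_0$ are large, then $e^{-T}+e^{-3L}\le1/(2Z^2)$. So Theorem~\ref{thm:abstract} applies, with $T_0\le CJ\log^2L$.

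Let $\max_i|c_i|=1$, and take $q$ and $j$ from that theorem. Since $(q\mu')(u_j)=0$, Lemma~\ref{lem:kernel}c) gives
\[
e^{-T_0}\le|(q\mu)(u_j)|+ne^{-T}\le L^{CK}B\|\mu\|+L^{CK}ne^{3L-L^2}+ne^{-T}.
\]
We choose $C_0$ so large that $4nL^{CK}e^{T_0}\le e^T$, and then $L_0$ so large that $T+3L\le L^2$. Each of the last two terms is then at most $e^{-T_0}/4$. Hence
\[
B\|\mu\|\ge\tfrac12L^{-CK}e^{-T_0}\ge ne^{-T}\ge e^{-T}\|c\|_1 .\qedhere
\]
\end{proof}

\subsection{Analysis of the $f$-greedy algorithm}

Here no regularity of $\Omega$ or $f$ is needed. As maximizers need not exist in this generality, we allow the \emph{weak} $f$-greedy rule
\[
|r_{j-1}(x_j)|\ge\gamma\|r_{j-1}\|_\infty
\]
with a fixed $\gamma\in(0,1]$. The algorithm stops if the residual vanishes.

\begin{theorem}\label{thm:f}
There are $C$ and $L_1$, depending only on $k$ and $\gamma$, such that the following holds for every $\Omega\subset Q$ and every bounded $f:\Omega\to\R$. If $L\ge L_1$ and $d_n\le t=e^{-L}$, then the weak $f$-greedy algorithm satisfies
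\[
\emin(f,n)\le\exp\bigl(CL^{\frac d{d+1}}\log^2L\bigr)\,\calK(f,t).
\]
\end{theorem}

\begin{proof}
We may replace $n$ by the smallest index with $d_n\le t$. Then $n+1\le CL^d\le L^{d+1}$ by Lemma~\ref{lem:kernel}b). We may also assume that $r_0,\dots,r_n$ do not vanish identically.

Let $\sigma:=1+\log(1/\gamma)$ and $T:=T(\sigma)$. Fix $g\in\calH$, put $\calE:=\|f-g\|_\infty+t\|g\|$, and suppose that
\begin{equation}\label{eq:flarge}
|r_{j-1}(x_j)|>2e^T\calE\qquad\text{for }j=1,\dots,n+1 .
\end{equation}
We show by induction that $\lambda(X_l)\ge2t$ for $0\le l\le n+1$. This is clear for $l=0$. If it holds for all indices below $l$, then Lemma~\ref{lem:lambda}b) gives $\|g-s_{j-1}\|\le\calE/t$ for $j\le l$. Define
\[
M_{ij}:=\frac{r_{j-1}(x_i)}{r_{j-1}(x_j)},\qquad u_j:=\frac{g-s_{j-1}}{r_{j-1}(x_j)}\qquad(1\le i,j\le l).
\]
The matrix $M$ is lower triangular with unit diagonal, and $|M_{ij}|\le1/\gamma$ by the selection rule. By \eqref{eq:flarge},
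\[
|M_{ij}-u_j(x_i)|\le e^{-T},\qquad \|u_j\|\le B:=\frac{e^{-T}}{2t}.
\]
Proposition~\ref{prop:stab} now gives $\lambda(X_l)\ge2t$, which completes the induction.

For $l=n+1$ this contradicts $\lambda(X_{n+1})\le d_n\le t$. So \eqref{eq:flarge} fails, and $\emin(f,n)\le2\gamma^{-1}e^T\calE$. The claim follows by taking the infimum over $g$.
\end{proof}

\subsection{Analysis of $\beta$-greedy algorithms for $\beta<1$}

For $0<\beta<1$ neither the residual nor the Newton basis function needs to be close to its maximum at the selected point. The algorithm therefore provides no obvious bounded triangular system. We shall construct one from differences of residuals, for all but a few of the steps.

In this subsection $\beta\in[0,1)$ is fixed and $\Omega$ is compact and satisfies an interior cone condition. This means that each of its points is the vertex of a cone of fixed angle and radius that lies in $\Omega$. We fix $0<\varrho\le\varrho_0$ and put
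\[
U:=\{z\in\C^d:\dist(z,\Omega)<\varrho\}.
\]
All constants, and the meaning of ``$L$ large'', may depend on $\beta$, $\Omega$ and $\varrho$. A factor with exponent zero is understood to be one.

\begin{lemma}\label{lem:psh}
Let $L$ be large. Let $F,G$ be holomorphic on $U$ and let $\Psi:=|F|^\beta|G|^{1-\beta}$. Assume that $\Psi\le\eta$ on $\Omega$ and $\Psi\le e^{3L}\eta$ on $U$, for some $\eta>0$.
\begin{enumerate}[label=\alph*)]
\item We have $\Psi(z)\le e\eta$ whenever $\dist(z,\Omega)\le\sqrt d\,L^{-3}$.
\item If $x,y\in\Omega$ satisfy $\Psi(x)=\eta$ and $F(y)=G(y)=0$, then $|x-y|\ge L^{-4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\varphi:=\log(\Psi/\eta)$ is plurisubharmonic.

a) Let $\mathcal G(\zeta):=\log|\zeta+\sqrt{\zeta^2-1}|$ be the Green function of $\C\setminus[-1,1]$, and let $\mathcal D:=\{\mathcal G\le1\}$. Let $x\in\Omega$. By the cone condition there is a real affine map $A$ with $x\in A(Q)\subset\Omega$ and $A(\mathcal D^d)\subset U$, whose inverse has a Lipschitz constant bounded independently of $x$. We apply the maximum principle on $\mathcal D\setminus[-1,1]$ to one variable after the other and obtain
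\[
\varphi(A\zeta)\le3L\sum_{j=1}^d\mathcal G(\zeta_j),\qquad\zeta\in\mathcal D^d .
\]
Since $\mathcal G(\zeta)\le C\dist(\zeta,[-1,1])^{1/2}$, we get $\varphi(z)\le CL|z-x|^{1/2}\le1$ for $|z-x|\le\sqrt d\,L^{-3}$.

b) We may assume that $|x-y|<L^{-3}$. Both $F$ and $G$ vanish at $y$, so the function
\[
\zeta\mapsto\varphi\Bigl(y+\zeta\frac{x-y}{|x-y|}\Bigr)-\log|\zeta|
\]
extends subharmonically across $\zeta=0$. By a) it is at most $1+3\log L$ on the circle $|\zeta|=L^{-3}$, and hence inside. Evaluating at $\zeta=|x-y|$ gives $|x-y|\ge L^{-3}/e$.
\end{proof}

The next lemma shows that a few well separated points cannot destroy stability.

\begin{lemma}\label{lem:few}
Let $L\ge2$, and let $X\subset Q$ be a finite set whose points have mutual distance at least $L^{-4}$. If $Y\subset X$ has at most $b\ge1$ points, then
\[
\lambda(X)\ge L^{-Cb}\lambda(X\setminus Y)-e^{-L^2}.
\]
\end{lemma}

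\begin{proof}
Let $\mu$ be supported on $X$ with $|\mu|_1=1$. Let $\mu_0$ be its restriction to $X\setminus Y$, and put $A:=\|\mu\|+e^{-L^2}$. For $Y'\subset Y$ the polynomial $q:=\prod_{y\in Y'}|\cdot-y|^2$ has degree at most $2b$, satisfies $|q|_1\le(4d)^b$, and is at least $L^{-8b}$ on $X\setminus Y'$. Lemma~\ref{lem:kernel}c) gives $\|q\mu\|\le L^{Cb}A$.

The choice $Y'=Y$ yields $|\mu_0|_1\le L^{Cb}A/\lambda(X\setminus Y)$. For $y\in Y$, the choice $Y'=Y\setminus\{y\}$ and the identity $\|\delta_y\|=1$ yield
\[
L^{-8b}|\mu(\{y\})|\le\|q\mu\|+\|q\mu_0\|\le L^{Cb}A+(4d)^b|\mu_0|_1 .
\]
Adding these bounds, we find $1=|\mu|_1\le L^{Cb}A/\lambda(X\setminus Y)$.
\end{proof}

We come to the key lemma. We write
\[
\eta_l:=|r_{l-1}(x_l)|^\beta\nu_l^{1-\beta}=\max_\Omega|r_{l-1}|^\beta P_{l-1}^{1-\beta},\qquad \sigma_*:=L^{1-\frac1{3(d+1)^2}} .
\]

\begin{lemma}\label{lem:structure}
Let $C_1>0$ be fixed, let $L$ be large, and let $n\le C_1L^d$. Apply the $\beta$-greedy algorithm to a function $f:\Omega\to\R$ that extends holomorphically to $U$ with $|f|\le1$. Assume that
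\[
\lambda(X_{l-1})\ge t,\qquad\nu_l\ge t,\qquad\eta_l\ge t\qquad(1\le l\le n).
\]
Then $x_1,\dots,x_n$ have mutual distance at least $L^{-4}$. Moreover, for all but at most $C\sqrt L$ indices $l\le n$ there is $u_l\in\calH$ with
\[
u_l|_{X_{l-1}}=0,\qquad u_l(x_l)=1,\qquad\|u_l\|_\infty\le e^{\sigma_*},\qquad\|u_l\|\le e^{\sigma_*}/\nu_l .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:lambda}b) and Lemma~\ref{lem:kernel}a) we have
\begin{equation}\label{eq:range}
|r_{l-1}|\le1+C/t\le t^{-2}\ \text{ on }U,\qquad t\le\eta_l\le t^{-2}.
\end{equation}
The separation follows from Lemma~\ref{lem:psh}b) with $F=r_{l-1}$, $G=v_l$, $\eta=\eta_l$, $x=x_l$ and $y\in X_{l-1}$.

For $\beta=0$ we can take $u_l=v_l/\nu_l$ for every $l$. So let $0<\beta<1$, and put $K:=\lceil L^{1-1/(2(d+1))}\rceil$. We call $\{l,\dots,i\}\subset\{1,\dots,n\}$ a \emph{window} if $0\le i-l<D_K$.

\emph{Step 1: The power function can be frozen on a window.}
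We claim that there is $\sigma_1=CK\log L\ge K$ such that for every window $\{l,\dots,i\}$,
\begin{equation}\label{eq:frozen}
|r_{i-1}(x)|^\beta P_{l-1}(x)^{1-\beta}\le e^{\sigma_1}\eta_i\qquad\text{for all }x\in\Omega .
\end{equation}
Choose $q\in\Pi_K$ with $|q|_1=1$ that vanishes at $x_l,\dots,x_{i-1}$. Let $u\in\calH$ satisfy $\|u\|\le1$ and $u|_{X_{l-1}}=0$. Then $qu$ vanishes on $X_{i-1}$. For $y\in\Omega$, Lemma~\ref{lem:kernel}c) and Lemma~\ref{lem:lambda}c) therefore give
\[
|q(y)u(y)|=|(q\mu_{X_{i-1},y})(u)|\le L^{CK}\bigl(P_{i-1}(y)+2e^{L-L^2}\bigr).
\]
Together with \eqref{eq:range}, this shows that $\Psi:=|r_{i-1}|^\beta|qu|^{1-\beta}$ is at most $\eta:=2L^{CK}\eta_i$ on $\Omega$. On $U$ we have $|qu|\le C^K\le t^{-2}$, and hence $\Psi\le t^{-2}\le e^{3L}\eta$.

Let $x\in\Omega$. By Lemma~\ref{lem:psh}a) we have $\Psi\le e\eta$ on the torus $\{x+L^{-3}z:|z_1|=\dots=|z_d|=1\}$. The mean of $\log|q|$ over this torus is $\log\mathcal M(\tilde q)$, where $\tilde q(z):=q(x+L^{-3}z)$ and $\mathcal M$ is the Mahler measure. Mahler's inequality \cite{Mahler} states that $|\tilde q|_1\le2^{dK}\mathcal M(\tilde q)$. Moreover $1=|q|_1\le(2L^3)^K|\tilde q|_1$. Hence $\mathcal M(\tilde q)\ge L^{-CK}$. The sub-mean value inequality for $\beta\log|r_{i-1}|+(1-\beta)\log|u|$ now gives
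\[
|r_{i-1}(x)|^\beta|u(x)|^{1-\beta}\le e\eta\,\mathcal M(\tilde q)^{-(1-\beta)}\le L^{CK}\eta_i .
\]
Taking the supremum over $u$ proves \eqref{eq:frozen}.

\emph{Step 2: Interpolation on a window is stable.}
Let $T_1:=T(\sigma_1/(1-\beta))$. We claim that for every window $\{l,\dots,i\}$,
\begin{equation}\label{eq:window}
\|z\|\le e^{T_1}\max_{l\le h\le i}\frac{|z(x_h)|}{\nu_h}\qquad\text{for all }z\in\Sp\{v_l,\dots,v_i\}.
\end{equation}
The matrix $M_{hj}:=v_j(x_h)/\nu_h$, $l\le h,j\le i$, is lower triangular with unit diagonal. For $j\le h$, inequality \eqref{eq:frozen} for the window $\{j,\dots,h\}$ at $x=x_h$ gives
\[
|v_j(x_h)|\le P_{j-1}(x_h)\le e^{\sigma_1/(1-\beta)}\nu_h .
\]
The space $\Sp\{v_l,\dots,v_i\}=V(X_i)\ominus V(X_{l-1})$ is spanned by the Riesz representers of the measures $\mu_{X_{l-1},x_h}$. So $z$ is the representer of
\[
\mu=\sum_{h=l}^ic_h\nu_h^{-1}\mu_{X_{l-1},x_h}
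\]
for some vector $c$, and $|\mu|_1\le t^{-1}(1+t^{-1})\|c\|_1\le e^{3L}\|c\|_1$. We apply Proposition~\ref{prop:stab} with $u_j=v_j$, $B=1$, $w_h=1/\nu_h$, and with $\mu'$ the part of $\mu$ on $X_{l-1}$. This gives $\|c\|_1\le e^{T_1}\|z\|$. Since $\|z\|^2=\mu(z)=\sum_hc_hz(x_h)/\nu_h$, we obtain \eqref{eq:window}.

\emph{Step 3: Most indices are good.}
Let $\sigma_2:=T_1+1\ge K$. We call $l$ \emph{good} if there is a window $\{l,\dots,i\}$ with $i>l$ and $\eta_i\le e^{\sigma_2}\eta_l$. Otherwise we call $l$ \emph{bad}.

Within a window, $\eta_l$ increases by more than a factor $e^{\sigma_2}$ from each bad index to the next. By \eqref{eq:range}, a window thus contains at most $1+3L/\sigma_2\le CL/K$ bad indices. The set $\{1,\dots,n\}$ is covered by $\lceil n/D_K\rceil\le C(L/K)^d$ windows. So there are at most $C(L/K)^{d+1}\le C\sqrt L$ bad indices.

\emph{Step 4: Construction of $u_l$.}
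Let $l$ be good, and let $i>l$ be the first index with $\eta_i\le e^{\sigma_2}\eta_l$. Using \eqref{eq:newton} we set
\[
z:=r_{l-1}-r_{i-1}=\sum_{j=l}^{i-1}\xi_jv_j\in\calH,\qquad u_l:=\frac z{r_{l-1}(x_l)} .
\]
The denominator is nonzero because $\eta_l>0$. We have $z|_{X_{l-1}}=0$ and $z(x_h)=r_{l-1}(x_h)$ for $l\le h<i$. In particular $u_l(x_l)=1$.

For $l<h<i$, the inequality $\nu_h\le P_{l-1}(x_h)$ and the choice of $i$ give
\[
|r_{l-1}(x_h)|^\beta\nu_h^{1-\beta}\le\eta_l\le e^{-\sigma_2}\eta_h=e^{-\sigma_2}|r_{h-1}(x_h)|^\beta\nu_h^{1-\beta}.
\]
Hence $|z(x_h)|/\nu_h\le e^{-\sigma_2}|\xi_h|\le e^{-\sigma_2}\|z\|$ for these $h$. Now \eqref{eq:window} for the window $\{l,\dots,i-1\}$ shows that $\|z\|\le\max\{e^{T_1}|\xi_l|,\|z\|/e\}$. Therefore $\|z\|\le e^{T_1}|\xi_l|$, that is,
\[
\|u_l\|\le e^{T_1}/\nu_l .
\]

It remains to bound $u_l(x)$ for $x\in\Omega$. If $P_{l-1}(x)\le\nu_l$, then $|u_l(x)|\le P_{l-1}(x)\|u_l\|\le e^{T_1}$. If $P_{l-1}(x)>\nu_l$, then the selection rule gives $|r_{l-1}(x)|\le|r_{l-1}(x_l)|$, and \eqref{eq:frozen} gives
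\[
|r_{i-1}(x)|^\beta\nu_l^{1-\beta}\le e^{\sigma_1}\eta_i\le e^{\sigma_1+\sigma_2}\eta_l .
\]
In this case $|u_l(x)|\le1+e^{(\sigma_1+\sigma_2)/\beta}$. Finally,
\[
\sigma_1+\sigma_2\le CL^{1-\frac1{2(d+1)^2}}\log^3L=o(\sigma_*),
\]
which proves the lemma.
\end{proof}

This leads to the second main result of the section.

\begin{theorem}\label{thm:beta}
Let $0\le\beta<1$, let $\Omega$ be compact with an interior cone condition, and let $0<\varrho\le\varrho_0$. There is $L_1$, depending only on $k,\Omega,\beta$ and $\varrho$, such that the following holds for every $f:\Omega\to\R$ that extends holomorphically to $U$ with $|f|\le1$. If $L\ge L_1$ and $d_n\le t=e^{-L}$, then the $\beta$-greedy algorithm satisfies
\[
\emin(f,n)\le\exp\Bigl(L^{1-\frac1{4(d+1)^3}}\Bigr)\,\bigl(\calK(f,t)+t\bigr).
\]
\end{theorem}

\begin{proof}
As before we may assume that $n+1\le C_1L^d$, where $C_1$ depends only on $k$. Put
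\[
T:=T(\sigma_*)=C_0L^{1-\frac1{3(d+1)^3}}\log^2L,\qquad\Gamma:=2e^{\sigma_*+2T},\qquad B:=\frac{e^{-2T}}{2t}.
\]
For large $L$ we have $1\le B\le e^L$, and $\Gamma$ is smaller than the exponential factor in the statement. Fix $g\in\calH$, put $\calE:=\|f-g\|_\infty+t\|g\|+t$, and suppose that
\begin{equation}\label{eq:blarge}
\|r_l\|_\infty>\Gamma\calE\qquad\text{for }l=0,\dots,n .
\end{equation}
Let $y_{l+1}\in\Omega$ be a maximizer of $|r_l|$, and let $\pi_{l+1}:=P_l(y_{l+1})$. Comparing the selection criterion at $x_{l+1}$ and at $y_{l+1}$ gives
\begin{equation}\label{eq:compare}
\nu_{l+1}\ge\pi_{l+1},\qquad\eta_{l+1}\ge\|r_l\|_\infty^\beta\,\pi_{l+1}^{1-\beta}.
\end{equation}

We show by induction on $l=0,\dots,n+1$ that
\begin{equation}\label{eq:induction}
\lambda(X_{j-1})\ge2t\quad\text{and}\quad\pi_j\ge\Gamma t\qquad\text{for }1\le j\le l .
\end{equation}
For $l=0$ there is nothing to prove. Assume \eqref{eq:induction} for some $l\le n+1$.

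\emph{Stability of $X_l$.} By \eqref{eq:blarge} and \eqref{eq:compare}, Lemma~\ref{lem:structure} applies to the first $l$ steps. Let $Y\subset X_l$ consist of the points with exceptional index, so that $|Y|\le C\sqrt L$. The functions $u_j$ for the remaining indices have norm at most $e^{\sigma_*}/(\Gamma t)=B$. Their values on $X_l\setminus Y$ form a lower triangular matrix with unit diagonal and entries of modulus at most $e^{\sigma_*}$. By Proposition~\ref{prop:stab} we have $\lambda(X_l\setminus Y)\ge e^{-T}/B$, and this is also true if $X_l\setminus Y$ is empty. Lemma~\ref{lem:few} then gives
\begin{equation}\label{eq:stable}
\lambda(X_l)\ge L^{-C\sqrt L}\,\frac{e^{-T}}B-e^{-L^2}\ge\frac{e^{-2T}}B=2t .
\end{equation}

\emph{Lower bound for $\pi_{l+1}$.} Let $l\le n$ and $y:=y_{l+1}$. By \eqref{eq:stable} we have $|r_l|\le t^{-2}$ on $U$. Hence Lemma~\ref{lem:psh}b), with $F=G=r_l$ and $\eta=\|r_l\|_\infty\ge t$, shows that $\dist(y,X_l)\ge L^{-4}$. By Lemma~\ref{lem:lambda}b) and \eqref{eq:blarge}, the function $u:=(g-s_l)/r_l(y)$ satisfies
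\[
\|u\|\le\frac1{\Gamma t}\le B,\qquad\Bigl\|u-\frac{r_l}{r_l(y)}\Bigr\|_\infty\le\frac1\Gamma\le e^{-T}.
\]
So we may append the point $y$, the function $u$ and the column $(0,\dots,0,1)^\top$ to the triangular system above. The argument that led to \eqref{eq:stable} then gives $\lambda(X_l\cup\{y\})\ge2t$. For $\mu:=\mu_{X_l,y}$ this implies $|\mu|_1\le\|\mu\|/t=\pi_{l+1}/t$. Consequently
\[
\Gamma\calE<|r_l(y)|=|\mu(f)|\le\|\mu\|\,\|g\|+|\mu|_1\|f-g\|_\infty\le\pi_{l+1}\calE/t .
\]
Thus $\pi_{l+1}\ge\Gamma t$. Together with \eqref{eq:stable} this is \eqref{eq:induction} for $l+1$.

For $l=n+1$, inequality \eqref{eq:stable} contradicts $\lambda(X_{n+1})\le d_n\le t$. So \eqref{eq:blarge} fails, and the claim follows by taking the infimum over $g$.
\end{proof}

\section{Convergence rates outside the native space}\label{sec:rates}

To obtain rates we compare the $K$-functional with the error of best polynomial approximation,
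\[
E_N(f):=\min_{p\in\Pi_N}\|f-p\|_\infty .
\]
In this section $\Omega$ has nonempty interior, and constants may depend on $\Omega$.

\begin{lemma}\label{lem:K}
If $a>1$, let $\kappa\in(0,1)$ be arbitrary. If $a=1$, let $\kappa>0$ be sufficiently small. Then there are $c>0$ and numbers $t_N>0$ such that for all large $N$ and all bounded $f$,
\[
d_{D_N}\le t_N\le\varepsilon_N,\qquad\log(1/t_N)\le N\log N,\qquad\calK(f,t_N)\le E_{\lfloor\kappa N\rfloor}(f)+\varepsilon_N\|f\|_\infty .
\]
Here $\varepsilon_N:=N^{-cN}$ if $a>1$, and $\varepsilon_N:=e^{-cN}$ if $a=1$.
\end{lemma}

\begin{proof}
Let $t_N$ be the bound from Lemma~\ref{lem:kernel}b), namely $C^NN^{-\theta N}$ if $a>1$ and $Ce^{-cN}$ if $a=1$. Let $N':=\lfloor\kappa N\rfloor$, and let $p\in\Pi_{N'}$ be a best approximation to $f$. Then $\|p\|_\infty\le2\|f\|_\infty$. Expanding $p$ in Chebyshev polynomials on a cube inside $\Omega$ shows that $|p|_1\le C^{N'}\|f\|_\infty$. With $g$ from Lemma~\ref{lem:kernel}d) we get
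\[
\calK(f,t_N)\le E_{N'}(f)+\bigl(2e^{-N'}(N')^{-\theta N'}+t_NC^{N'}(N')^{\theta N'}\bigr)\|f\|_\infty .
\]
If $a>1$, the second term in the bracket is at most $C^NN^{-\theta(1-\kappa)N}$. If $a=1$, it is at most $Ce^{-cN}C^{\kappa N}$, which decays exponentially for small $\kappa$. The claim follows after decreasing $c$.
\end{proof}

\subsection{Analytic targets}

We call $f$ \emph{analytic} on the compact set $\Omega$ if it is real-analytic on an open neighborhood of $\Omega$. In this case
\[
\rho(f):=\limsup_{N\to\infty}E_N(f)^{1/N}<1 .
\]
Indeed, by the Bernstein--Walsh--Siciak theorem \cite[Theorem~5]{BBCL}, a function that is holomorphic near a polynomially convex and $L$-regular compact set is approximated there by polynomials at a geometric rate. We apply this to a finite union of small closed cubes that covers $\Omega$.

\begin{theorem}\label{thm:rates}
Let $k$ satisfy Assumption~\ref{ass:kernel}, let $\Omega$ be compact with an interior cone condition, and let $f$ be analytic on $\Omega$. Then every $\beta$-greedy algorithm with $0\le\beta\le1$ has the following properties.
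\begin{enumerate}
\item There are $C,c>0$, depending on $k,\Omega,\beta$ and $f$, such that
\[
\emin(f,n)\le C\exp(-cn^{1/d})\qquad\text{for all }n\ge1 .
\]
\item If $a>1$, and in particular for every Gaussian kernel,
\[
\limsup_{n\to\infty}\ \emin(f,n)^{1/(d!\,n)^{1/d}}\le\rho(f).
\]
\end{enumerate}
For $\beta=1$ the cone condition can be replaced by the assumption that $\Omega$ has nonempty interior.
\end{theorem}

\begin{proof}
For a sufficiently small $\varrho$, the function $f$ has a bounded holomorphic extension to $U$. Multiplying $f$ by a positive constant does not change the selection rule, so we may assume that $|f|\le1$ on $U$.

Let $N$ be the largest integer with $D_N\le n$. Then $N/(d!\,n)^{1/d}\to1$ and $d_n\le t_N$. We apply Theorem~\ref{thm:f} if $\beta=1$, and Theorem~\ref{thm:beta} if $\beta<1$, in both cases with $t=t_N$. Since $L\le N\log N$, the exponential factors in these theorems are $e^{o(N)}$. Lemma~\ref{lem:K} gives
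\[
\emin(f,n)\le e^{o(N)}\bigl(E_{\lfloor\kappa N\rfloor}(f)+2\varepsilon_N\bigr).
\]
As $\rho(f)<1$, this proves the first claim. If $a>1$, it gives $\limsup\emin(f,n)^{1/N}\le\rho(f)^\kappa$ for every $\kappa\in(0,1)$, and the second claim follows as $\kappa\to1$.
\end{proof}

\subsection{Non-analytic targets and noisy data}

For $f$-greedy, Theorem~\ref{thm:f} and Lemma~\ref{lem:K} immediately give a bound without any smoothness assumption.

\begin{cor}\label{cor:jackson}
Let $\Omega$ have nonempty interior, and let $\kappa$ and $\varepsilon_N$ be as in Lemma~\ref{lem:K}. There are $C$ and $N_0$, independent of $f$, such that the weak $f$-greedy algorithm satisfies
\[
\emin(f,D_N)\le\exp\bigl(CN^{\frac d{d+1}}\log^3N\bigr)\bigl(E_{\lfloor\kappa N\rfloor}(f)+\varepsilon_N\|f\|_\infty\bigr)
\]
for all $N\ge N_0$ and all bounded $f$. In particular, if $E_N(f)\le Ce^{-cN^\alpha}$ with $\frac d{d+1}<\alpha\le1$, then $\emin(f,n)\le C'\exp(-c'n^{\alpha/d})$ for some $C',c'>0$.
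\end{cor}

\begin{rem}[Noise]
Let $f$ be analytic on a compact set $\Omega$ with nonempty interior, and run the weak $f$-greedy algorithm on data $\tilde f$ with $\|\tilde f-f\|_\infty\le\delta$. Then $E_N(\tilde f)\le E_N(f)+\delta$. Taking $N$ to be a large multiple of $\log(1/\delta)$ in Corollary~\ref{cor:jackson}, we see that the accuracy $\delta^{1-o(1)}$ is reached within $O(\log^d(1/\delta))$ steps as $\delta\to0$.
\end{rem}

\section{Examples}\label{sec:examples}

In this section $k(x,y)=\exp(-b|x-y|^2)$ with an arbitrary fixed $b>0$.

\subsection{The Runge function}

Let $\Omega=[-1,1]$ and $f(x)=1/(1+25x^2)$. This function does not lie in the native space of any Gaussian. Its poles at $\pm i/5$ give $\rho(f)=5/(1+\sqrt{26})<0.82$. By Theorem~\ref{thm:rates}, every $\beta$-greedy algorithm with $0\le\beta\le1$ satisfies $\emin(f,n)\le0.82^{\,n}$ for all sufficiently large $n$, whatever the value of $b$.

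\subsection{Failure of $\beta$-greedy algorithms for $\beta>1$}

For $\beta>1$ the selection rule favors points where the power function is small. If points accumulate on a line, the power function on that line decays faster than exponentially, while the residual of an analytic target need not. The algorithm can therefore be trapped on the line.

\begin{theorem}\label{thm:counter}
Let $k$ be a Gaussian, let $d\ge2$ and $\Omega=[-1,1]^d$, and let $1<\beta\le\infty$. There are $c>0$ and a function $f$, analytic on $\Omega$, such that every run of the $\beta$-greedy algorithm selects only points on the first coordinate axis and satisfies
\[
\|f-s_n\|_\infty\ge c
\]
at every step. For $\beta<\infty$ a maximizer exists at every step. For $\beta=\infty$ the statement holds as long as maximizers exist.
\end{theorem}

\begin{proof}
The algorithm maximizes $|r_n|/P_n^\kappa$ with $\kappa:=1-1/\beta\in(0,1]$. We write $x=(\zeta,x')$ with $\zeta\in[-1,1]$. Let $\mathrm T_N$ denote the Chebyshev polynomials, and consider the lacunary series
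\[
f_1(\zeta):=e^{-b\zeta^2}\sum_{j\ge0}e^{-3^j}\mathrm T_{3^j}(\zeta),
\]
which is analytic on $[-1,1]$. Let $X=\{(\zeta_1,0),\dots,(\zeta_n,0)\}$, $n\ge0$, be any subset of the axis. Let $\bar s$, $\bar r=f_1-\bar s$ and $\bar P$ be the univariate interpolant, residual and power function for the nodes $\zeta_1,\dots,\zeta_n$.

\emph{Step 1: The residual on the axis decays at most exponentially.}
We use the classical alternation argument. Let $j$ be minimal with $3^j\ge2n+2$, so that $j\ge1$ and $3^j\le6n+6$. The function
\[
h(\zeta):=e^{b\zeta^2}\bar s(\zeta)-\sum_{i<j}e^{-3^i}\mathrm T_{3^i}(\zeta)
\]
is the sum of a polynomial of degree at most $3^{j-1}$ and $n$ real exponentials. By Rolle's theorem it vanishes identically or has at most $n+3^{j-1}<3^j$ real zeros. So $h$ does not alternate strictly in sign on the points $\cos(\ell\pi/3^j)$, $0\le\ell\le3^j$. At these points the tail $\sum_{i\ge j}e^{-3^i}\mathrm T_{3^i}$ equals $(-1)^\ell\sum_{i\ge j}e^{-3^i}$. Since $e^{b\zeta^2}\bar r$ is this tail minus $h$, we get
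\[
\max_{[-1,1]}|\bar r|\ge e^{-b}e^{-3^j}\ge e^{-b-6n-6}.
\]

\emph{Step 2: The criterion on the axis is bounded below.}
A function $u$ in the unit ball of the univariate native space satisfies $|u^{(n)}|^2\le(2b)^n(2n-1)!!\le(4b)^nn!$. If $u$ has $n$ zeros in $[-1,1]$, then $|u|\le2^n\sup|u^{(n)}|/n!$ there. Hence $\bar P\le(4\sqrt b)^n/\sqrt{n!}$, and
\[
\bar\eta:=\sup_{\zeta\notin\{\zeta_1,\dots,\zeta_n\}}\frac{|\bar r(\zeta)|}{\bar P(\zeta)^\kappa}\ \ge\ c_0:=\inf_{m\ge0}\,e^{-b-6m-6}\Bigl(\frac{\sqrt{m!}}{(4\sqrt b)^m}\Bigr)^\kappa>0 .
\]
The constant $c_0$ does not depend on $X$.

The function $e^{-b\zeta^2}\prod_i(\zeta-\zeta_i)$ lies in the univariate native space. So $\bar P$ is at least a positive multiple of $\prod_i|\zeta-\zeta_i|$, while $|\bar r|$ is at most a multiple of this product. It follows that $\bar\eta<\infty$. If $\kappa<1$, the quotient tends to zero at the nodes, and the supremum is attained.

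\emph{Step 3: The algorithm never leaves the axis.}
Let $y=y(x'):=1-e^{-2b|x'|^2}$, and define the analytic function
\[
f(\zeta,x'):=e^{-b|x'|^2}f_1(\zeta)+\frac{c_0}4\,y .
\]
Since the Gaussian is a product kernel, the residual and the power function for $X$ are
\[
r(x)=\sqrt{1-y}\ \bar r(\zeta)+\frac{c_0}4\,y,\qquad P_X(x)^2=y+(1-y)\bar P(\zeta)^2 .
\]
Off the axis we have $y>0$. We use $\sqrt{1-y}\le1-y/2$, $\bar P\le1$ and $c_0\le\bar\eta$, and then the concavity of $s\mapsto s^{\kappa/2}$, to obtain
\[
|r(x)|\le\bar\eta\Bigl((1-y)\bar P(\zeta)^\kappa+\frac34y\Bigr)<\bar\eta\bigl((1-y)\bar P(\zeta)^\kappa+y\bigr)\le\bar\eta\,P_X(x)^\kappa .
\]
So the criterion at any point off the axis is strictly smaller than its supremum $\bar\eta$ on the axis. By induction all selected points lie on the axis, and by Step 2 a maximizer exists if $\beta<\infty$.

Finally, $r(\zeta,x')-\sqrt{1-y}\ r(\zeta,0)=c_0y/4$. Taking $|x'|=1$ gives $\|r\|_\infty\ge c_0(1-e^{-2b})/8$.
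\end{proof}

Theorems~\ref{thm:rates} and~\ref{thm:counter} together give the following characterization.

\begin{cor}
Let $k$ be a Gaussian, let $\Omega=[-1,1]^d$ with $d\ge2$, and let $\beta\in[0,\infty]$. The $\beta$-greedy algorithm reaches every positive error tolerance for every analytic target if and only if $\beta\le1$.
\end{cor}

\section{Conclusion and outlook}\label{sec:conclusion}

Inside the native space of an analytic kernel, all $\beta$-greedy algorithms with finite $\beta$ converge exponentially. For general analytic targets the scale splits at the $f$-greedy algorithm. Under Assumption~\ref{ass:kernel} and an interior cone condition, the minimum error of every algorithm with $\beta\le1$ still decays exponentially, and for the Gaussian it does so at least at the geometric rate of best polynomial approximation. For $\beta>1$ convergence can fail when $d\ge2$.

Some questions are left open. Our bounds concern the minimum error in exact arithmetic, and we do not know whether the whole sequence $(s_n)$ converges for every analytic target. The factor in Corollary~\ref{cor:jackson} grows faster than any power of $N$, so targets of finite smoothness are not covered. It would be interesting to know whether this factor can be made polynomial on regular domains. Finally, Theorem~\ref{thm:counter} needs two variables, and we have not decided the case $d=1$, $\beta>1$.

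\begin{thebibliography}{99}\small

\bibitem{AIMW} S.~Avesani, A.~Iske, M.~Multerer, and T.~Wenzel. Greedy multiscale kernel algorithms. arXiv:2610.21615, 2026.

\bibitem{BBCL} T.~Bloom, L.~P. Bos, J.-P. Calvi, and N.~Levenberg. Polynomial interpolation and approximation in $\C^d$. \emph{Ann. Polon. Math.} 106, 2012. arXiv:1111.6418.

\bibitem{DSW} S.~De~Marchi, R.~Schaback, and H.~Wendland. Near-optimal data-independent point locations for radial basis function interpolation. \emph{Adv. Comput. Math.} 23, 2005.

\bibitem{DPW} R.~DeVore, G.~Petrova, and P.~Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. \emph{Constr. Approx.} 37, 2013.

\bibitem{EGH} D.~Eisenbud, M.~Green, and J.~Harris. Cayley--Bacharach theorems and conjectures. \emph{Bull. Amer. Math. Soc.} 33, 1996.

\bibitem{HSWW} B.~Haasdonk, G.~Santin, T.~Wenzel, and D.~Winkle. Refined rates of convergence for target-data dependent greedy generalized interpolation with Sobolev kernels. arXiv:2601.20407, 2026.

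\bibitem{HRW} T.~Hangelbroek, C.~Rieger, and G.~B. Wright. Kernel approximation beyond the native space -- with applications to approximation on manifolds. arXiv:2606.28564, 2026.

\bibitem{KST} T.~Karvonen, S.~S\"arkk\"a, and K.~Tanaka. Kernel-based interpolation at approximate Fekete points. \emph{Numer. Algorithms} 87, 2021.

\bibitem{LS} Y.~Li and J.~W. Siegel. Entropy-based convergence rates of greedy algorithms. \emph{Math. Models Methods Appl. Sci.} 34, 2024.

\bibitem{Mahler} K.~Mahler. On some inequalities for polynomials in several variables. \emph{J. London Math. Soc.} 37, 1962.

\bibitem{Minh} H.~Q. Minh. Some properties of Gaussian reproducing kernel Hilbert spaces and their implications for function approximation and learning theory. \emph{Constr. Approx.} 32, 2010.

\bibitem{NWW} F.~J. Narcowich, J.~D. Ward, and H.~Wendland. Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions. \emph{Constr. Approx.} 24, 2006.

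\bibitem{NW} Z.~Nie and A.~Y. Wang. Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry. \emph{J. Combin. Theory Ser. A} 134, 2015. arXiv:1402.3018.

\bibitem{Platte} R.~B. Platte. How fast do radial basis function interpolants of analytic functions converge? \emph{IMA J. Numer. Anal.} 31, 2011.

\bibitem{PD} R.~B. Platte and T.~A. Driscoll. Polynomials and potential theory for Gaussian radial basis function interpolation. \emph{SIAM J. Numer. Anal.} 43, 2005.

\bibitem{SH} G.~Santin and B.~Haasdonk. Convergence rate of the data-independent $P$-greedy algorithm in kernel-based approximation. \emph{Dolomites Res. Notes Approx.} 10, 2017.

\bibitem{SWH} G.~Santin, T.~Wenzel, and B.~Haasdonk. On the optimality of target-data-dependent kernel greedy interpolation in Sobolev reproducing kernel Hilbert spaces. \emph{SIAM J. Numer. Anal.} 62, 2024. arXiv:2307.09811.

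\bibitem{SW} R.~Schaback and H.~Wendland. Adaptive greedy techniques for approximate solution of large RBF systems. \emph{Numer. Algorithms} 24, 2000.

\bibitem{TT} R.~Taylor and V.~Totik. Lebesgue constants for Leja points. \emph{IMA J. Numer. Anal.} 30, 2010.

\bibitem{Wendland} H.~Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2005.

\bibitem{WSH} T.~Wenzel, G.~Santin, and B.~Haasdonk. Analysis of target data-dependent greedy kernel algorithms: Convergence rates for $f$-, $f\cdot P$- and $f/P$-greedy. \emph{Constr. Approx.} 57, 2023. arXiv:2105.07411.

\end{thebibliography}

\appendix
\section{Details on Subsection~\ref{subsec:kernels}}\label{app}

We prove Lemma~\ref{lem:kernel}. The space $\calH$ consists of the real functions $u(x)=\int e^{i\omega\cdot x}\hat u(\omega)\,d\omega$ with $\|u\|^2=\int|\hat u|^2/\phi<\infty$. For every weight $W\ge0$, the Cauchy--Schwarz inequality gives
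\begin{equation}\label{eq:CS}
\int W|\hat u|\le\|u\|\Bigl(\int W^2\phi\Bigr)^{1/2}.
\end{equation}
In particular $\|\hat u\|_{L^1}\le\|u\|$.

\medskip\noindent\emph{Proof of a).}
Apply \eqref{eq:CS} with $W(\omega)=e^{\varrho_0|\omega|}$ and $\varrho_0:=b_1/4$.

\medskip\noindent\emph{Proof of b).}
By a), $u$ is bounded by $C\|u\|$ on a fixed product of Bernstein ellipses. Its tensor Chebyshev coefficients on $Q$ are therefore at most $Ce^{-2c|\alpha|}\|u\|$ in modulus. Let $p$ be the truncation of the Chebyshev series at total degree $N$. The two bounds for $p$ follow, because the univariate Chebyshev polynomials satisfy $|\mathrm T_j|_1\le3^j$.

If $p$ is instead the Taylor polynomial of degree $N$ at the origin, then \eqref{eq:CS} gives
\[
\sup_Q|u-p|\le\frac{d^{(N+1)/2}}{(N+1)!}\Bigl(\int|\omega|^{2N+2}\phi\Bigr)^{1/2}\|u\|\le C^NN^{-\theta N}\|u\| .
\]
In both cases $p(x)=\sum_{|\alpha|\le N}\langle u,g_\alpha\rangle x^\alpha$ with fixed $g_\alpha\in\calH$. By duality, the same error bounds hold for $\|k(\cdot,x)-\sum_\alpha x^\alpha g_\alpha\|$, $x\in Q$. This proves the estimate for $d_{D_N}$.

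\medskip\noindent\emph{A band-limited cutoff.}
For the last two statements we use band-limited functions, which are also the main tool of \cite{NWW}. Fix a Schwartz function $\psi$ with $0\le\psi\le1$, $\psi(0)=1$, and spectrum in the unit ball. For $0<\kappa\le1$ and an integer $J\ge1$, put $\psi_\kappa(x):=\psi(\kappa x)$ and
\[
\chi:=\sum_{j=J}^{2J}\binom{2J}j\psi_\kappa^j(1-\psi_\kappa)^{2J-j}.
\]
This is a Schwartz function with spectrum in $\{|\omega|\le2J\kappa\}$, and $0\le\chi\le\min\{1,(4\psi_\kappa)^J\}$. Moreover, with a constant $C_\psi\ge1$,
\begin{equation}\label{eq:chi1}
0\le1-\chi\le4^J(1-\psi_\kappa)^J\le(C_\psi\kappa)^J\qquad\text{on }Q .
\end{equation}
Let $p\in\Pi_N$ with $N<J$. We have $|p(x)|\le|p|_1(1+|x|)^N$, $\chi\le(4\psi_\kappa)^{N+1}$, and $(1+|x|)\psi_\kappa(x)\le C/\kappa$. Hence
\begin{equation}\label{eq:chi2}
\|p\chi\|_{L^2(\R^d)}\le(C/\kappa)^{N+d}|p|_1 .
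\end{equation}

\medskip\noindent\emph{Proof of c).}
Let $e$ be one of the coordinate functions on $\R^d$. Put
\[
R:=\omega_0+1+4L^2/b_1,\qquad J:=\lceil L^2\rceil,\qquad\kappa:=\min\Bigl\{\frac1{3C_\psi},\ \frac{R^{1-a}}{2J}\Bigr\},
\]
and let $h$ be the product of $\chi$ and this coordinate function. The spectrum of $h$ lies in the ball of radius $R^{1-a}\le1$. By \eqref{eq:chi2} we have $\|\hat h\|_{L^1}+\|\hat h\|_{L^2}\le L^C$. By \eqref{eq:chi1} we have $|h(x)-e(x)|\le\exp(-L^2)$ on $Q$.

Let $\|u\|\le1$, and split $u=u_0+u_1+u_2$ according to the frequency ranges $|\omega|\le\omega_0+1$, $\omega_0+1<|\omega|\le R$, and $|\omega|>R$.
\begin{itemize}
\item By \eqref{eq:CS}, $|u_2|\le C\exp(-b_1R/4)\le C\exp(-L^2)$.
\item Since $1/\phi$ is locally bounded, $\|hu_0\|\le C\|\hat h*\hat u_0\|_{L^2}\le C\|\hat h\|_{L^2}\|\hat u_0\|_{L^1}\le L^C$.
\item For $\omega_0+1<|\omega|\le R$ and $|\omega'|\le R^{1-a}$ we have $\phi(\omega)\le C\phi(\omega+\omega')$. Minkowski's inequality then gives $\|hu_1\|\le C\|\hat h\|_{L^1}\le L^C$.
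\end{itemize}
So $\tilde u:=h(u_0+u_1)$ satisfies $\|\tilde u\|\le L^C$ and $|\tilde u(x)-e(x)u(x)|\le C\exp(-L^2)$ on $Q$.

It follows that multiplication of a measure by a coordinate function increases $\|\mu\|+\exp(-L^2)|\mu|_1$ by a factor of at most $L^C$. Iterating this proves c) for monomials, and the general case follows from the triangle inequality.

\medskip\noindent\emph{Proof of d).}
Take $J:=N+1$, $\kappa:=N^{-\theta}/(3C_\psi)$ and $g:=p\chi$. The pointwise bound follows from \eqref{eq:chi1}. The spectrum of $g$ lies in $\{|\omega|\le4N^{1/a}\}$, and there $1/\phi\le C^N$. Hence \eqref{eq:chi2} gives
\[
\|g\|\le C^N\|g\|_{L^2(\R^d)}\le C^NN^{\theta N}|p|_1 .
\]
This completes the proof of Lemma~\ref{lem:kernel}.\qed

\end{document}
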